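# Locally Private Clustering of Easy Instances: The Price of Unordered Tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Kaplan, Mansour, Stemmer and Tsfadia reduce private clustering of well-separated data to *$k$-tuple clustering*, where each record is an unordered tuple with one point from each of $k$ distant clusters. A trusted curator solves this problem with $\tilde O(dk/\varepsilon^2)$ tuples. We show that this bound cannot be attained in the local model with a moderate number of rounds, for any constant separation $\Delta$.

In dimension $O(\log k)$, one-round protocols need $k^{1+\Omega(1/\Delta^2)}/\varepsilon^2$ users, and we give a protocol that matches this up to the constant in the exponent. With as many as $k^{\Omega(1/\Delta^4)}$ rounds, $k^{1+\Omega(1/\Delta^4)}/\varepsilon^2$ users are still needed. Consistently ordered tuples need only $\tilde O(dk/\varepsilon^2)$ users and one round, so the polynomial loss comes entirely from the missing order.

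## 1 Introduction

Differential privacy [DMNS06] is studied mainly in two models. In the *central* model, a trusted curator sees the data and perturbs the result. In the *local* model [KLNRS11], users perturb their own messages and nobody sees the data.

Cohen et al. [CKMST21] isolated a simple problem to which stable $k$-means clustering and the learning of separated Gaussian mixtures both reduce.

**Definition 1.1** (informal; see Definition 3.2). In *$k$-tuple clustering*, there are $k$ unknown balls in $\mathbb R^d$ whose distances exceed their radii by a factor $\Delta$. Each of $n$ records is an unordered $k$-tuple with one point in each ball. The task is to output $k$ centers whose Voronoi cells separate the clusters.

Their central algorithm $\mathsf{PrivatekAverages}$ needs $\tilde O(dk/\varepsilon^2)$ tuples when $\Delta=16$. It aligns all tuples with one input tuple, which stays secret, and then averages each cluster privately.

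The problem is also natural without a curator. In federated clustering, for example, each client clusters its own data and obtains $k$ unlabeled centers [DLS21]. The averaging step is no obstacle here, since $\tilde O(dk/\varepsilon^2)$ users suffice locally once the tuples are aligned (Theorem 5.3). The alignment step, however, compares raw records.

**Question 1.2.** Can users agree on the $k$ clusters under local privacy, with a number of tuples that is nearly linear in $k$?

### 1.1 Our results for the $k$-tuple problem

The answer is negative unless the protocol runs for polynomially many rounds.

**Theorem 1.3** (informal; see Theorem 4.1). Fix $\Delta\ge16$, and let $k$ be large and $d\ge\lceil12\log k\rceil$. Every $R$-round $\varepsilon$-locally private protocol for $k$-tuple clustering satisfies
$$R\cdot(k+n\varepsilon^2)\ \ge\ k^{1+\Omega(1/\Delta^4)}.$$
If $R=1$, then $n\ge k^{1+\Omega(1/\Delta^2)}/\varepsilon^2$.

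Users may speak in every round and may apply any function to their whole tuple. The output may be any labeling of space with $k$ labels. The hard instances have equal, known radii and constant aspect ratio.

**Theorem 1.4** (informal; see Theorem 5.3). For $\Delta$ above an absolute constant, one round and $\tilde O(d\,k^{1+O(1/\Delta^2)}/\varepsilon^2)$ users suffice. For consistently ordered tuples, $\tilde O(dk/\varepsilon^2)$ users suffice.

Thus the one-round exponent of $k$ is $1+\Theta(1/\Delta^2)$. Two gaps remain. For several rounds we prove $\Delta^{-4}$ rather than $\Delta^{-2}$, and we prove nothing when the number of rounds is unrestricted.

We outline the lower bound. The centers are random, and each user holds a shuffled noisy copy of them. If the noise is applied $O(\Delta^2)$ more times, the shuffled copy retains only $\sqrt k$ nats about the centers. Yet a modest number of these nearly empty copies predicts the distribution of every user's message, because the noise operator can be inverted on its large eigenvalues. So one round reveals much less than the $\Omega(k)$ nats that a solution contains.

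This argument needs the posterior of the centers to be very close to a product distribution. The posterior deteriorates as the protocol learns, and direct iteration loses a factor $\Delta^2$ in the exponent in every round. We therefore reset it. Before each round, we reveal a few centers so that no pattern among the others is unusually likely. We prove that an *exchangeable* distribution with this property is almost a product after a little noise, whatever happened in earlier rounds.

### 1.2 Implications

**Estimating the averages.** The applications in [CKMST21] use an algorithm that estimates each cluster's average to within the radius of its ball. For $\Delta\ge16$ such estimates solve $k$-tuple clustering, so the lower bound applies to them.

**Trading separation for users.** Consider protocols with $k\,\mathrm{polylog}(k)/\varepsilon^2$ users and $\mathrm{polylog}(k)$ rounds in dimension $\lceil12\log k\rceil$. They require $\Delta=\Omega((\log k/\log\log k)^{1/4})$. For polynomial aspect ratio, $\Delta=O((\log k/\log\log k)^{1/2})$ suffices.

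### 1.3 Other Related Work

FriendlyCore [TCKMS22] reduces the number of tuples needed in the central model. It also orders the data using a secret input tuple. Peter, Tsfadia and Ullman [PTU24] prove central lower bounds for averaging and separated $k$-means. We know of no earlier lower bound for $k$-tuple clustering in the local model that is polynomially superlinear in $k$.

The closest local results concern $k$-means [NS18, Ste20, CGKM21, CJN22]. Chaturvedi, Jones and Nguyen use locality-sensitive hashing to obtain an $O(c^2)$-approximation with additive error $\tilde O(k^{1+O(1/c^2)}\sqrt{dn}/\varepsilon)$, and Stemmer proves an $\Omega(\sqrt n)$ lower bound. Afzali, Ashtiani and Sabato [AAS26] prove a one-round lower bound for univariate mixtures that is quadratic in the number of components. In all these works a user holds one point, so the law of a message is linear in the mixture. A user holding a tuple sees every cluster, and this linearity is lost.

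Several of our tools come from elsewhere.

- Noise operators underlie the lower bounds for locality-sensitive hashing [MNP07, OWZ14].
- Claim 2.2 is a contraction bound in the style of [DJW13].
- Procedure 4.2 is an exchangeable version of the density-restoring partition [GLMWZ16, GPW17].
- The AM–GM bound on symmetrized tensors in Lemma 4.4 follows Han and Niles-Weed [HN24].
- The second moment in Claim 4.6 is the one used to detect correlation between shuffled databases [KN22, EH23].
- Our protocol combines private kernel density estimation (e.g., [WNM23]) with the standard report of one randomized sign.

## 2 Preliminaries

### 2.1 Notation

A $k$-tuple is an unordered multiset of $k$ points, and $B(c,r)$ is a closed Euclidean ball. Logarithms are natural, and $O(\cdot)$ hides absolute constants. We write $D(P\|Q)$ for relative entropy and $I$ for mutual information. A distribution on sequences is *exchangeable* if it is invariant under permutations of the coordinates.

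### 2.2 Local Differential Privacy

**Definition 2.1** (local protocol). In each round of an *$R$-round protocol*, all users send messages simultaneously. The distribution of a user's message depends on that user's input, the public coins and the earlier rounds. The output is a function of the coins and the transcript.

For fixed coins and a partial transcript $y$, let $p_t(y\mid X)$ be the product of the probabilities with which user $t$, holding $X$, sends its messages in $y$. The protocol is *$\varepsilon$-LDP* if always $p_t(y\mid X)\le e^\varepsilon p_t(y\mid X')$.

We take messages to be discrete for ease of notation, and assume $\varepsilon\le1$ throughout.

**Claim 2.2.** Fix the coins and a transcript $y$ of the first few rounds. For i.i.d. inputs with law $P$, let $\mathcal M_P$ be the law of the next round's messages given $y$. There is a map $F$ from inputs to a Hilbert space such that $\|F(X)\|^2\le3n\varepsilon^2$ for all $X$, and
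$$D(\mathcal M_P\|\mathcal M_{P'})=O\big(\|\mathrm E_PF-\mathrm E_{P'}F\|^2\big)\quad\text{for all }P,P'.$$

*Proof.* Fix an input $X^\circ$. Let $\sigma_t$ be the law of user $t$'s next message $a$ on that input, and define
$$F_t(X)(a)=\frac{p_t(y,a\mid X)}{p_t(y,a\mid X^\circ)}\in[e^{-\varepsilon},e^\varepsilon].$$
Let $F=(F_t-1)_{t\le n}\in\bigoplus_tL^2(\sigma_t)$. Then $\|F\|^2\le n(e^\varepsilon-1)^2\le3n\varepsilon^2$.

Given $y$, the messages are independent. The $t$-th has density $G_t/\langle G_t,1\rangle$ with respect to $\sigma_t$, where $G_t=\mathrm E_PF_t$. This density is at least $e^{-2}$, and it is $O(1)$-Lipschitz as a function of $G_t$ in $L^2(\sigma_t)$. Bound each relative entropy by the $\chi^2$-divergence and sum over $t$. ∎

### 2.3 Basic Facts

**Fact 2.3.** For distributions $P,Q$, a function $f$ and an event $S$:

1. $\mathrm E_Pf\le D(P\|Q)+\log\mathrm E_Qe^f$.
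2. $P(S)\log(1/Q(S))\le D(P\|Q)+\log2$.
3. $D(P\|Q)\le\log\mathrm E_Q[(P/Q)^2]$.

**Fact 2.4.** A standard Gaussian $g\in\mathbb R^d$ satisfies $\Pr[\|g\|\ge2\sqrt d]\le e^{-d/2}$ and $\Pr[\|g\|\le\sqrt d/2]\le e^{-0.3d}$.

**Fact 2.5** (see [Har13]). Let $\mathrm{Sym}$ denote averaging over all permutations of the tensor factors, and let $\omega$ be a uniform unit vector in $\mathbb C^K$. For $v_1,\dots,v_j\in\mathbb C^K$,
$$\|\mathrm{Sym}(v_1\otimes\dots\otimes v_j)\|^2=\binom{K+j-1}{j}\,\mathrm E\prod_{i=1}^j|\langle\omega,v_i\rangle|^2 .$$

## 3 $k$-Tuples Clustering

The next two definitions follow [CKMST21].

**Definition 3.1** (partitioned by $\Delta$-far balls). Balls $B_i=B(c_i,r_i)$, $i\in[k]$, are *$\Delta$-far* if $\|c_i-c_j\|\ge\Delta\max\{r_i,r_j\}$ for $i\ne j$. They *partition* a tuple if it has exactly one point in each ball. They partition a database if they partition all its tuples.

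**Definition 3.2** ($k$-tuple clustering). Given a database partitioned by unknown $\Delta$-far balls $B_1,\dots,B_k$, output $k$ centers. For some indexing of these centers, the $i$-th must be the nearest center to every input point in $B_i$.

A solution defines a nearest-center labeling $\ell:\mathbb R^d\to[k]$ that is injective on every input tuple. The lower bound uses only this property.

### 3.1 The Hard Distribution

In this section and the next, $\Delta\ge16$ and $\log k\ge C\Delta^4$ for a large absolute constant $C$. Set
$$d=\lceil12\log k\rceil,\quad h=\lfloor0.01\log k\rfloor,\quad\rho=e^{-1/(40\Delta^2)},\quad\xi=k^{-1/(16000\Delta^2)},\quad q=\lceil80\Delta^2\rceil .$$
These values satisfy
$$\rho^{h+1}\le\xi^4,\qquad2e\xi^3\le1,\qquad\xi\ge4k^{-1/4},\qquad\rho^{2q}\le1/50.\tag{1}$$

We use a finite approximation of Gaussian space. Map a matrix in $\{\pm1\}^{d\times b}$ to its vector of row sums divided by $\sqrt b$. Let $\Omega\subset\mathbb R^d$ be the image, and let $\gamma$ be the image of the uniform distribution. A *noise step* $T$ on $\Omega$ takes a preimage, flips each bit independently with probability $(1-\rho)/2$, and maps the result back. On $\Omega^m$, the step $T$ acts independently on each point.

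On functions, $T$ is the Boolean noise operator restricted to functions of the row sums. By standard facts [O14], it is self-adjoint on $L^2(\gamma)$, with an orthonormal eigenbasis $\chi_a$, $a\in\{0,\dots,b\}^d$. Here $\chi_a$ is the normalized product, over rows $i$, of the elementary symmetric polynomials of degree $a_i$. Its eigenvalue is $\rho^{|a|}$, where $|a|=\sum_ia_i$. Bonami's lemma gives $\mathrm E_\gamma\chi_a^4\le9^{|a|}$.

Let $V=\mathrm{span}\{\chi_a:|a|\le h\}$ and $K=\dim V\le\binom{d+h}{h}\le k^{0.1}$.

For $\mu\in\Omega^k$, a *noisy tuple* is obtained by applying two noise steps to $\mu$ and forgetting the order. Let $P_\mu$ be its law, and put $B_i=B\big(\rho^2\mu_i,\,2\sqrt{(1-\rho^4)d}\big)$.

**Definition 3.3** (good centers). A sequence $\mu\in\Omega^k$ is *good* if:

1. $\|\mu_i\|<2\sqrt d$ and $\|\mu_i-\mu_j\|>\sqrt{d/2}$ for all $i\ne j$.
2. With probability at least $1-k^{-2}$, two noise steps take every $\mu_i$ into $B_i$.
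3. $\big|\frac1k\sum_ip(\mu_i)^2-\mathrm E_\gamma p^2\big|\le k^{-1/4}\,\mathrm E_\gamma p^2$ for all $p\in V$.

For good $\mu$ the balls are $\Delta$-far, since $\rho^{-4}-1\le1/(8\Delta^2)$.

**Claim 3.4.** For sufficiently large $b$, a sequence $\mu\sim\gamma^k$ is good with probability at least $1/2$.

*Proof.* As $b\to\infty$, a center and its twice-noised copy converge in distribution to $(g,\rho^2g+\sqrt{1-\rho^4}\,g')$, where $g,g'$ are independent standard Gaussians. By Fact 2.4, for large $b$, item 1 fails with probability at most $2ke^{-d/2}+2k^2e^{-0.3d}$. Likewise, the escape probability in item 2 has mean at most $2ke^{-d/2}\le2k^{-5}$. By Markov's inequality, item 2 fails with probability at most $2k^{-3}$.

Let $\Sigma$ be the empirical Gram matrix of $(\chi_a)_{|a|\le h}$ on $\mu$. Then $\mathrm E\|\Sigma-\mathrm{Id}\|_F^2\le K^29^h/k\le k^{-3/4}$. So item 3 fails with probability at most $k^{-1/4}$. ∎

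Fix such a $b$. No later bound depends on it. The *hard distribution* draws $\mu$ from $\gamma^k$ conditioned on being good, and gives each user an independent tuple from $P_\mu$.

### 3.2 Additional Facts

From now on we identify a distribution on $\Omega^m$ with its density with respect to $\gamma^m$. A noise step then turns a distribution $\pi$ into $T\pi$.

Call a density $w$ on $\Omega$ *moderate* if $\xi/2\le w\le e$. If $w$ is moderate, so is $Tw$. Define
$$A_w:L^2(w)\to L^2(Tw),\qquad A_wu=T(wu)/Tw .$$
This is the conditional expectation of $u(z)$ given a noisy copy of $z\sim w$, so it is a contraction.

**Claim 3.5.** Let $w$ be moderate and $j>h$. If $u$ is orthogonal in $L^2(w)$ to every $\chi_a$ with $|a|<j$, then $\|A_wu\|^2\le\rho^j\|u\|^2$.

*Proof.* The function $wu$ is orthogonal to the same $\chi_a$ in $L^2(\gamma)$. Therefore
$$\|A_wu\|^2=\mathrm E_\gamma\frac{(T(wu))^2}{Tw}\le\frac2\xi\rho^{2j}\,\mathrm E_\gamma(wu)^2\le\frac{2e}\xi\rho^{2j}\|u\|^2 .$$
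By (1), $2e\rho^j/\xi\le2e\xi^3\le1$. ∎

## 4 Our Lower Bound

**Theorem 4.1.** There are absolute constants $c,C>0$ for which the following holds. Let $\Delta\ge16$, $\log k\ge C\Delta^4$, $d\ge\lceil12\log k\rceil$ and $\varepsilon\in(0,1]$. Consider an $R$-round $\varepsilon$-LDP protocol with $n$ users that outputs a map $\ell:\mathbb R^d\to[k]$. Suppose that on every database partitioned by $\Delta$-far balls, with probability at least $1/2$, the map $\ell$ is injective on every input tuple. Then
$$R(k+n\varepsilon^2)\ge k^{1+c/\Delta^4}.$$
If $R=1$, then $n\varepsilon^2\ge k^{1+c/\Delta^2}$.

By restricting to a subspace, we may take $d=\lceil12\log k\rceil$. Sections 4.1 and 4.2 reset the posterior to a nearly product form. Sections 4.3 and 4.4 bound what one round learns from such a posterior. Section 4.5 combines these steps. The two procedures below are used only in the analysis.

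### 4.1 Procedure $\mathsf{Restore}$

For an exchangeable density $\pi$ on $\Omega^m$, let $\pi_j$ be the density of its first $j$ coordinates. Call $\pi$ *spread* if $\pi_j\le e^j$ everywhere, for every $j$.

> **Procedure 4.2** ($\mathsf{Restore}$).
>
> *Input:* An exchangeable density $\pi$ on $\Omega^m$, supported on sequences with distinct entries, and a sample $\mu\sim\pi$.
>
> *Operation:* Set $\pi^{(1)}=\pi$. For $i=1,2,\dots$:
> 1. Choose, by a fixed rule, a longest sequence $\alpha\in\Omega^j$ with $\pi^{(i)}_j(\alpha)\ge e^j$. The empty sequence always qualifies.
> 2. If $\mu$ contains all entries of $\alpha$, announce $i$, reveal these entries and stop.
> 3. Otherwise, let $\pi^{(i+1)}$ be $\pi^{(i)}$ conditioned on failing this test.

The support shrinks in every iteration, so the procedure terminates.

**Claim 4.3** (Properties of $\mathsf{Restore}$). Let $j$ be the number of revealed entries. Let $\pi'$ be the law of the remaining entries, in random order, given the announcement. Then $\pi'$ is exchangeable and spread, and
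$$\mathrm E\big[D(\pi'\|\gamma^{m-j})+j\big]\le D(\pi\|\gamma^m)+1 .$$

*Proof.* Every $\pi^{(i)}$ is exchangeable, because the tests are symmetric. Since the entries are distinct, stopping at iteration $i$ gives
$$\pi'(\beta)=\pi^{(i)}(\alpha,\beta)/\pi^{(i)}_j(\alpha).$$
The maximality of $\alpha$ implies $\pi'_l\le e^{j+l}/e^j=e^l$ for every $l$.

Let $s_i$ be the probability of reaching iteration $i$. Then $\pi'(\beta)\le\pi(\alpha,\beta)/(s_ie^j)$. Take logarithms and expectations, and use
$$\sum_i(s_i-s_{i+1})\log(1/s_i)\le\int_0^1\log(1/s)\,ds=1.\qquad∎$$

### 4.2 Noise Makes a Spread Distribution Nearly a Product

A spread distribution may have relative entropy $\Omega(k)$ from $\gamma^m$. The next lemma shows that one noise step brings it within $O(\xi k)$ of a product. Spreadness controls the components of high degree, and exchangeability controls those of low degree.

**Lemma 4.4.** Let $k/2\le m\le k$, and let $\pi$ be an exchangeable spread density on $\Omega^m$. Suppose there is a fixed $\mathcal E\in\Omega^{k-m}$ such that $(\mathcal E,\mu)$ is good for every $\mu$ in the support of $\pi$. Then some moderate density $\nu$ satisfies
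$$D(T\pi\,\|\,\nu^{\otimes m})\le50\,\xi k .$$

*Proof.* Let $w=(\pi_1+\xi)/(1+\xi)$ and $\nu=Tw$. Both are moderate.

Fix $p\in V$. By item 3 of Definition 3.3, the values of $\sum_{i\le m}p(\mu_i)^2$ on the support of $\pi$ lie in an interval of length $2k^{3/4}\mathrm E_\gamma p^2$. Their mean is $m\,\mathrm E_{\pi_1}p^2$. Since $\xi\ge4k^{-1/4}$, every $\mu$ in the support satisfies
$$\sum_{i\le m}p(\mu_i)^2\le m\big(\mathrm E_{\pi_1}p^2+\xi\,\mathrm E_\gamma p^2\big)=(1+\xi)\,m\,\mathrm E_wp^2.\tag{2}$$

Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(w)$. Claim 3.5 and (1) give $\|A_wu\|\le\|\Pi u\|+\xi^2\|u\|$. Hence $A_w^*A_w\preceq\Pi+3\xi^2\mathrm{Id}$, and this order is preserved by tensor powers.

Put $f=\pi/w^{\otimes m}$, so that $A_w^{\otimes m}f=T\pi/\nu^{\otimes m}$. By Fact 2.3(3) and the symmetry of $f$,
$$e^{D(T\pi\|\nu^{\otimes m})}\le\|A_w^{\otimes m}f\|^2\le\sum_{s=0}^m\binom ms(3\xi^2)^s\,\big\|(\mathrm{Id}^{\otimes s}\otimes\Pi^{\otimes(m-s)})f\big\|^2.\tag{3}$$

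Fix $s$ and let $j=m-s$. Write $f(\alpha,\cdot)=f_s(\alpha)f_\alpha(\cdot)$ for $\alpha\in\Omega^s$. Here $f_s=\pi_s/w^{\otimes s}\le(2e/\xi)^s$, and $f_\alpha$ is the conditional density of the last $j$ coordinates with respect to $w^{\otimes j}$. As $f_s$ has mean $1$ under $w^{\otimes s}$,
$$\big\|(\mathrm{Id}^{\otimes s}\otimes\Pi^{\otimes j})f\big\|^2=\mathrm E_{\alpha\sim w^{\otimes s}}\big[f_s(\alpha)^2\|\Pi^{\otimes j}f_\alpha\|^2\big]\le(2e/\xi)^s\max_\alpha\|\Pi^{\otimes j}f_\alpha\|^2.\tag{4}$$

Let $\phi:\Omega\to\mathbb R^K$ list an orthonormal basis of $V$ in $L^2(w)$. The coefficient tensor of $\Pi^{\otimes j}f_\alpha$ is
$$\mathrm E\big[\phi(\mu_{s+1})\otimes\dots\otimes\phi(\mu_m)\ \big|\ (\mu_1,\dots,\mu_s)=\alpha\big].$$
By exchangeability, we may insert $\mathrm{Sym}$ inside this expectation.

For a unit vector $\omega\in\mathbb C^K$, apply (2) to the real and imaginary parts of $\langle\omega,\phi\rangle$. This gives $\sum_{i>s}|\langle\omega,\phi(\mu_i)\rangle|^2\le(1+\xi)m$. Convexity, Fact 2.5 and the AM–GM inequality now yield
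$$\|\Pi^{\otimes j}f_\alpha\|^2\le(k+1)^K\Big(\frac{(1+\xi)m}{j}\Big)^j\le(k+1)^Ke^{\xi k+s}.$$
The final bound also holds when $j=0$. Substituting it into (4) and (3) gives
$$e^{D(T\pi\|\nu^{\otimes m})}\le(k+1)^Ke^{\xi k}(1+6e^2\xi)^k\le e^{50\xi k}.\qquad∎$$

### 4.3 Procedure $\mathsf{Forget}$

> **Procedure 4.5** ($\mathsf{Forget}$).
>
> *Input:* An exchangeable density $Q$ on $\Omega^m$, where $m\le k$, and a sample $z_0\sim Q$.
>
> *Operation:*
> 1. For $i=1,\dots,q$: obtain $x_i$ from $z_{i-1}$ by a noise step. Then draw $z_i$ from the posterior of $z\sim Q$ given that a noise step from $z$ produced $x_i$.
> 2. Output a uniformly random permutation $W$ of $z_q$.

**Claim 4.6** (Properties of $\mathsf{Forget}$). If $D(Q\|\nu^{\otimes m})\le H$ for a moderate density $\nu$, then
$$I(z_0;W)\le2(q+1)H+\sqrt k .$$

*Proof.* Put $Q^*=\nu^{\otimes m}$. Let $J$ and $J^*$ be the laws of $(z_0,W)$ when the procedure runs with $Q$ and $Q^*$, respectively. By Bayes' rule, the likelihood ratio between the two laws of the path $(z_0,x_1,\dots,x_q,z_q)$ is
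$$\prod_{i=0}^q\frac{Q(z_i)}{Q^*(z_i)}\ \Big/\ \prod_{i=1}^q\frac{TQ(x_i)}{TQ^*(x_i)}.$$
In the run with $Q$, each $z_i$ has law $Q$ and each $x_i$ has law $TQ$. So data processing gives $D(J\|J^*)\le(q+1)H$.

Let $L=J^*/(Q^*\otimes Q^*)$. Mutual information is at most the relative entropy from any product distribution. Together with Fact 2.3(1), this gives
$$I(z_0;W)\le D(J\|J^*)+\mathrm E_J\log L\le2D(J\|J^*)+\log\mathrm E_{J^*}L .$$

It remains to bound $\mathrm E_{J^*}L=\mathrm E_{Q^*\otimes Q^*}L^2$. Under $Q^*$ the coordinates evolve independently, each with transition operator $\mathcal K=A_\nu^*A_\nu$. Thus $L$ is the kernel of $\mathrm{Sym}\circ(\mathcal K^q)^{\otimes m}$, and $\mathrm E_{Q^*\otimes Q^*}L^2$ is the squared Hilbert–Schmidt norm of this operator. If $\kappa_a$ are the eigenvalues of $\mathcal K$, it equals the sum of $\prod_{i\le m}\kappa_{a_i}^{2q}$ over all *multisets* $\{a_1,\dots,a_m\}$.

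By Claim 3.5 and the min–max principle, the eigenvalues can be indexed so that $0\le\kappa_a\le1$ for all $a$, and $\kappa_a\le\rho^{|a|}$ for $|a|>h$. Each of the $K$ indices with $|a|\le h$ has at most $k+1$ possible multiplicities. By (1),
$$\log\mathrm E_{J^*}L\le K\log(k+1)+\sum_{|a|>h}\log\frac1{1-50^{-|a|}}\le K\log(k+1)+2(50/49)^d\le\sqrt k.\qquad∎$$

### 4.4 What One Round Reveals

**Lemma 4.7.** Fix the public coins, a transcript of the earlier rounds, and $\mathcal E\in\Omega^{k-m}$. Let $\mu$ have an exchangeable density $\pi$ on $\Omega^m$ with $D(T\pi\|\nu^{\otimes m})\le H$ for a moderate $\nu$. Given $\mu$, let $Y\sim\mathcal M_{P_{(\mathcal E,\mu)}}$ be the next round's messages. Then for every $\theta\in(0,1)$,
$$I(\mu;Y)\le2\theta^{-(2q+1)}\big(2(q+1)H+\sqrt k\big)+O(\theta n\varepsilon^2).$$

*Proof.* Take $F$ from Claim 2.2 and average it over the noisy points that come from $\mathcal E$. This gives a function $\bar F$ on $\Omega^m$ with $\|\bar F\|^2\le3n\varepsilon^2$. It is symmetric *because the tuples are unordered*. Put
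$$G(\mu)=\mathrm E_{P_{(\mathcal E,\mu)}}F=T^2\bar F(\mu).$$
We construct side information that predicts $G(\mu)$ and says little about $\mu$.

Let $Q=T\pi$. Let $B:L^2(Q)\to L^2(TQ)$ be conditional expectation given the result of one more noise step. Then $B^*\bar F=T\bar F$, and $B^*B$ is the transition operator of one iteration of $\mathsf{Forget}$. All operators act coordinatewise on Hilbert-valued functions.

Let $E_\theta$ project onto the eigenspaces of $B^*B$ with eigenvalue at least $\theta$, and define
$$\Psi=(B^*B)^{-q}E_\theta B^*\bar F .$$
These operators commute with permutations, so $\Psi$ is symmetric. Since $\|B(\mathrm{Id}-E_\theta)\|^2\le\theta$, we have
$$\|(\mathrm{Id}-E_\theta)B^*\bar F\|_{L^2(Q)}^2\le3\theta n\varepsilon^2,\qquad\|\Psi\|_{L^2(Q)}^2\le3\theta^{-2q}n\varepsilon^2.\tag{5}$$

Let $N=\lceil\theta^{-(2q+1)}\rceil$. Independently $N$ times, apply a noise step to $\mu$ and run $\mathsf{Forget}$ with $Q$ on the result. Call the outputs $\mathbf W=(W_1,\dots,W_N)$. Conditional independence, data processing and Claim 4.6 give
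$$I(\mu;\mathbf W)\le N\big(2(q+1)H+\sqrt k\big).\tag{6}$$

Because $\Psi$ is symmetric, the final shuffle does not affect it, and
$$\mathrm E[\Psi(W_i)\mid\mu]=T(E_\theta B^*\bar F)(\mu).$$
Consider $\hat G=\frac1N\sum_i\Psi(W_i)$ as an estimator of $G(\mu)=T(B^*\bar F)(\mu)$. The first bound in (5) controls its mean squared bias, and the second controls its variance. Hence $\mathrm E\|\hat G-G(\mu)\|^2\le6\theta n\varepsilon^2$.

Finally, let $\mu'$ be an independent copy of $\mu$ given $\mathbf W$. The messages $Y$ are independent of $\mathbf W$ given $\mu$. By convexity of relative entropy and Claim 2.2,
$$I(\mu;Y\mid\mathbf W)=O\big(\mathrm E\|G(\mu)-G(\mu')\|^2\big)=O\big(\mathrm E\|G(\mu)-\hat G\|^2\big)=O(\theta n\varepsilon^2).$$
Adding (6) proves the lemma. ∎

### 4.5 Proving Theorem 4.1

We may assume $Rn\varepsilon^2\le k^2$, as otherwise there is nothing to prove. Run the protocol on the hard distribution, and draw one additional tuple $X'\sim P_\mu$. Let $S$ be the event that $\ell$ is injective on $X'$.

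**The output separates a fresh tuple.** Fix a good $\mu$. Define $P'_\mu$ by drawing from $P_\mu$ and replacing any tuple that is not partitioned by $B_1,\dots,B_k$ with the tuple of their centers. On inputs from $P'_\mu$, the output is injective on the first user's tuple with probability at least $1/2$.

Replacing that user's input with an independent one changes each transcript probability by a factor of at most $e^\varepsilon$. So the output is injective on a fresh tuple from $P'_\mu$ with probability at least $1/(2e)$.

The laws $P_\mu$ and $P'_\mu$ are within total variation distance $k^{-2}$. By Claim 2.2 and the chain rule, the relative entropy between the two transcripts is $O(Rn\varepsilon^2k^{-4})=O(k^{-2})$. Pinsker's inequality then gives $\Pr[S]\ge1/6$. Fix public coins for which this holds.

**A potential.** Consider an observer who sees the transcript. Before each round, we run $\mathsf{Restore}$ on the observer's posterior $\pi$ of the $m$ centers not yet revealed, and show the observer the result. The protocol itself is unaffected. If $m$ falls below $k/2$, the observer halts. Define
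$$\Phi=D(\pi\|\gamma^m)+(k-m).$$

Initially $\Phi\le\log2$, by Claim 3.4. The posterior stays exchangeable, because the likelihood of a transcript is symmetric in the centers. Each call to $\mathsf{Restore}$ increases $\Phi$ by at most $1$ in expectation. Each round increases it in expectation by exactly the mutual information between its messages and the hidden centers.

**Success forces a large potential.** Condition on the observer's final view, and suppose first that the observer has not halted. Then $\ell$ is fixed and $m\ge k/2$. By Maclaurin's inequality, $m$ independent points from $\gamma$ receive distinct labels with probability at most
$$m!\binom km k^{-m}\le e^{-m(m-1)/(2k)}\le e^{-k/10}.$$
The $m$ points of $X'$ that come from hidden centers have law $T^2\pi$, and $D(T^2\pi\|\gamma^m)\le\Phi$. By Fact 2.3(2), the conditional probability of $S$ is at most $10(\Phi+1)/k$.

The same bound is trivial if the observer has halted, since then $\Phi>k/2$. Averaging shows that the final potential satisfies
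$$\mathrm E\,\Phi\ge k/60-1.\tag{7}$$

**The potential grows slowly.** After each call to $\mathsf{Restore}$ that does not halt the observer, Lemma 4.4 applies. We may therefore use Lemma 4.7 with
$$H=50\xi k,\qquad\theta=\xi^{1/(4q+2)}=k^{-\Theta(1/\Delta^4)}.$$
The round contributes $O(\Delta^2\xi^{1/2}k+\theta n\varepsilon^2)$. Since $\log k\ge C\Delta^4$, we have $\Delta^2\xi^{1/2}\le\theta$. Summing over the rounds,
$$\mathrm E\,\Phi=O\big(R\,\theta\,(k+n\varepsilon^2)\big).$$
Comparing with (7) proves the first bound, for small enough $c$ and large enough $C$.

If $R=1$, omit the call to $\mathsf{Restore}$. Apply Lemma 4.7 with $\nu=1$, $H=\log2$ and $\theta=k^{-1/(8q+4)}=k^{-\Theta(1/\Delta^2)}$. This gives $\mathrm E\,\Phi=O(k^{3/4}+\theta n\varepsilon^2)$, and (7) proves the second bound. ∎

**Remark 4.8** (Approximate privacy). Every $(\varepsilon,\delta)$-private randomizer is, on each input, within total variation distance $\delta$ of a fixed $2\varepsilon$-private randomizer [CU21, Lemma 3.7]. So, after adjusting $c$, Theorem 4.1 also covers protocols in which each user sends one $(\varepsilon,\delta)$-private message, provided that $\varepsilon\le1/2$, $\delta\le1/(6n)$ and the success probability is at least $2/3$.

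## 5 Our Protocol

Let $k\ge2$ and $\Delta\ge2000$, and let $d$ be arbitrary. Assume that all points lie in $B(0,\Lambda)$ and that the points of each tuple are at least $D_{\min}$ apart.

The *scales* are the numbers $s=2^jD_{\min}\le2\Lambda$ with $j\ge0$. For each scale, fix an $(s/\Delta)$-net $\mathcal N_s$ of $B(0,\Lambda)$ of size at most $(1+2\Delta\Lambda/s)^d$. With $\lambda=12500$, define
$$\kappa_s(x,z)=k^{-\lambda\|x-z\|^2/s^2},\qquad\tau=k^{-121\lambda/\Delta^2}\ge1/k .$$

### 5.1 Protocol $\mathsf{LocalCenters}$

> **Protocol 5.1** ($\mathsf{LocalCenters}$).
>
> *Input:* User $t$ holds a tuple $X_t$. The public coins are independent centered Gaussian processes $g_{t,s}$ with covariance $\kappa_s$.
>
> *Operation:*
> 1. Each user $t$ does the following.
>    - Let $X_{t,s}$ be the points of $X_t$ whose nearest neighbor in $X_t$ is at a distance in $[s,4s)$.
>    - Compute $Z_t=\sum_s\sum_{x\in X_{t,s}}g_{t,s}(x)$, and add independent Gaussian noise to make its variance exactly $4k$.
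>    - Send $b_t=\mathrm{sign}(Z_t)$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and its negation otherwise.
> 2. For every scale $s$ and every $z\in\mathcal N_s$, the server computes
> $$\hat f_s(z)=\frac{\sqrt{2\pi k}}{n\tanh(\varepsilon/2)}\sum_tb_t\,g_{t,s}(z).$$
> The pair $(z,s)$ is a *candidate* if $\hat f_s(z)\ge\tau/2$.
> 3. While a candidate $(z,s)$ remains, the server outputs $z$ and deletes all candidates within distance $s/2$ of $z$.

Step 1 is well defined. Each point belongs to at most two scales, and the points of $X_{t,s}$ are $s$-separated. So the variance before the added noise is at most $2k(1+k^{1-\lambda})\le4k$.

### 5.2 Properties of $\mathsf{LocalCenters}$

**Claim 5.2** (Privacy of $\mathsf{LocalCenters}$). The protocol has one round and is $\varepsilon$-LDP.

*Proof.* Each user sends a single bit through randomized response. ∎

**Theorem 5.3** (Utility of $\mathsf{LocalCenters}$). The protocol solves $k$-tuple clustering with probability $1-\beta$ using
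$$n=O\Big(\frac{k^{1+O(1/\Delta^2)}}{\varepsilon^2}\Big(d\log\frac{\Delta\Lambda}{D_{\min}}+\log\frac k\beta\Big)\Big)$$
users. If every user knows which of its points lies in $B_i$, for every $i$, then a variant achieves this with $k$ in place of $k^{1+O(1/\Delta^2)}$.

*Proof.* Centered jointly Gaussian variables satisfy $\mathrm E[\mathrm{sign}(Z)\,g]=\sqrt{2/\pi}\,\mathrm{Cov}(Z,g)/\sqrt{\mathrm{Var}\,Z}$. Hence $\hat f_s(z)$ has mean
$$f_s(z)=\frac1n\sum_t\sum_{x\in X_{t,s}}\kappa_s(x,z).$$
The terms $b_tg_{t,s}(z)$ are independent and $O(1)$-subgaussian. By a union bound, all estimates are within $\tau/4$ of their means with probability $1-\beta$ once
$$n\ge O\Big(\frac{k}{\varepsilon^2\tau^2}\log\frac{\sum_s|\mathcal N_s|}{\beta}\Big).$$
Assume that this event occurs. Let $D_i=\min_{j\ne i}\|c_i-c_j\|$, so that $r_i\le D_i/\Delta$. Every input point in $B_i$ has nearest-neighbor distance $(1\pm2/\Delta)D_i$ within its tuple.

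*Every cluster has a candidate.* Let $s$ be the largest scale that is at most all these distances for cluster $i$. Then all of them lie in $[s,4s)$, and $D_i\le5s$. A net point within $s/\Delta$ of one point of the cluster is within $11s/\Delta$ of all its points. At this net point $f_s\ge\tau$, so it is a candidate.

*Every candidate is near a cluster.* A candidate $(z,s)$ has $f_s(z)\ge\tau/4$. If $z$ were farther than $s/50$ from every point of every $X_{t,s}$, then $f_s(z)\le k\cdot k^{-5}<\tau/4$. So $z$ is within $s/50$ of such a point, which lies in some $B_i$. It follows that
$$D_i/5\le s\le1.001D_i,\qquad\|z-c_i\|\le D_i/40 .$$

Another candidate of the same cluster is within $D_i/20\le s/4$ of $z$. A candidate of a cluster $j\ne i$ is at distance at least $0.95\|c_i-c_j\|>s/2$. Therefore Step 3 outputs exactly one center per cluster.

A point of $B_i$ is within $(1/40+1/\Delta)D_i$ of its own center. It is at distance at least $(1-1/40-1/\Delta)D_i$ from every other center. So the output is a solution.

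For ordered tuples, use an independent process and a separate estimate for each position $i$ and scale $s$. Replace the base $k$ by $2$ in $\kappa_s$ and $\tau$, so that $\tau\ge1/2$. Each user now contributes at most one point to each estimate, and a far net point has value at most $2^{-5}<\tau/4$. The rest of the proof is unchanged. ∎

**Remark 5.4** (Run time of $\mathsf{LocalCenters}$). The server enumerates the nets, which takes time exponential in $d$. The protocol serves to determine the number of users, and we have not optimized its constants.

## 6 Conclusion

Aligning the tuples with a secret input tuple is an essential use of the curator in [CKMST21]. Under local privacy, the missing order costs a polynomial factor in users or in rounds at every constant separation. It remains open whether the exponent $1+\Theta(1/\Delta^2)$ persists for several rounds, and whether unlimited interaction can bring the number of users down to $\tilde O(dk/\varepsilon^2)$.
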